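\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Adaptive Greedy for Subset Selection with Fluctuating Cost Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study subset selection under a changing budget for a monotone function with submodularity ratio at least $\alpha$. The adaptive generalized greedy algorithm inserts the most useful elements when the budget grows and deletes the least useful ones when it shrinks. So far, only examples on which it fails were known. We determine its approximation ratio under a cardinality constraint. If the current budget is $k$ and the largest budget so far is $K$, its working set achieves the ratio $\alpha k/(\alpha k+(k-1)/\alpha+K-k)$, and this is tight up to replacing $K$ by $K-3$. The bound is tight because small fluctuations can wear a solution out. If the budget is confined to three consecutive values, the greedy ratio $1-e^{-\alpha}$ is asymptotically preserved. With four values, $O(k)$ random changes can turn an optimal solution into one of ratio $\alpha^2/(1+\alpha^2)+\varepsilon$. For $\alpha=1$ this is $1/2+\varepsilon$, and it happens on maximum coverage instances. If local search is applied after each change, two values suffice for the same loss. We also extend the guarantee to linear costs that are small compared to the budget increases.
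\end{abstract}

\section{Introduction}

The resources available for a task are rarely constant. A company may be able to operate a few more facilities in one month and a few less in the next. The simplest reaction is to repair the current solution by opening the most profitable facility or closing the least profitable one. Each such repair is the best possible at the time it is made. We investigate what a long sequence of them does to the solution.

For a fixed budget, greedy selection is well understood. Nemhauser, Wolsey and Fisher~\cite{NWF} proved the ratio $1-1/e$ for monotone submodular functions under a cardinality constraint $k$, and the tight ratio $k/(2k-1)$ for local search by swaps from an arbitrary starting point. Zhang and Vorobeychik~\cite{ZV} analyzed a generalized greedy algorithm for more general costs. Qian et al.~\cite{QSYT} showed that both this algorithm and the Pareto optimization algorithm POMC achieve the ratio $\phi=(\alpha/2)(1-e^{-\alpha})$ for submodularity ratio $\alpha$.

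Roostapour, Neumann, Neumann and Friedrich~\cite{RNNF} considered budgets that change over time. They introduced the repair rule above as the adaptive generalized greedy algorithm (AdGGA) and gave two instances with $\Theta(n)$ elements on which it fails. In the first, the budget grows in steps too small for the valuable items, and the ratio is $O(1/n)$. In the second, a cardinality budget falls from $n$ to $\sqrt n$, and the ratio is $O(1/\sqrt n)$. They also showed that POMC recovers a $\phi$-approximation after a change. Subsequent work developed other algorithms for changing budgets~\cite{DFG,BQNY,LQ,WN}, and the comparison by Liu and Qian~\cite{LQ} lists AdGGA without any guarantee. Related models fix one ordering for all budgets~\cite{KK,BBB} or limit the repairs made while the ground set changes~\cite{DFL}. Alternating greedy insertions and deletions is also an old idea in feature selection~\cite{Stearns}, where the algorithm chooses the schedule.

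Neither of the two bad instances resembles the benchmarks of~\cite{RNNF}, in which the budget makes a bounded random walk. In their experiments with a cardinality constraint, AdGGA is not significantly worse than running greedy from scratch. This leads to our question. \emph{What does AdGGA guarantee when the budget goes both up and down, and can fluctuation alone damage a good solution?}

We answer this question for cardinality constraints and every $\alpha$. At budget $k$, after any history with largest budget $K$, the working set of AdGGA has ratio at least
\begin{equation}\label{eq:rho}
\rho(k,K)=\frac{\alpha k}{\alpha k+(k-1)/\alpha+K-k}
\end{equation}
(Theorem~\ref{thm:lower}), and in the worst case at most $\rho(k,K-3)$ (Corollary~\ref{cor:tight}). For submodular functions, $\rho(k,K)=k/(k+K-1)$. In particular, AdGGA does maintain a $\phi$-approximation as long as the budget is at least half of its peak.

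For budgets in a narrow range there is a sharp threshold. Three consecutive values preserve the ratio $1-e^{-\alpha}$ asymptotically (Theorem~\ref{thm:three}). With four or more values the ratio drops to $\alpha^2/(1+\alpha^2)$. This can happen within linearly many random changes, even though the initial greedy solution is optimal (Corollary~\ref{cor:random}). Applying local search after each change lowers the threshold from four values to two (Theorem~\ref{thm:ls}). Finally, we extend the guarantee to linear costs (Theorem~\ref{thm:linear}). For such costs, the two causes of failure found in~\cite{RNNF}, small increases and deep decreases, are therefore the only ones that can make the ratio tend to zero for fixed $\alpha$.

Our instances use a product form of the familiar example in which sets cover rows or columns of a grid; see~\cite{BBB} for a recent use of such examples. Leading a heuristic along a prescribed path is in the spirit of long path problems~\cite{HGD}. The difficulty here is that the path has to lead downhill although every step is greedy, and that one instance has to work for all budget sequences. We achieve this with a coverage function that acts as a ratchet.

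Section~\ref{sec:problem} defines the problem. Section~\ref{sec:theory} describes the algorithm, proves the guarantees, constructs the matching instances, and then treats local search and linear costs. Section~\ref{sec:conclusions} concludes.

\section{Problem Formulation}\label{sec:problem}

Let $V$ be a set of $n$ elements and let $f\colon 2^V\to\mathbb R_{\ge0}$ be monotone with $f(\emptyset)=0$. We write $X+v$ and $X-v$ for $X\cup\{v\}$ and $X\setminus\{v\}$, and $f(v\mid X)=f(X+v)-f(X)$. For $\alpha\in(0,1]$, we call $f$ \emph{$\alpha$-submodular} if
\begin{equation}\label{eq:alpha}
f(v\mid X)\ge\alpha f(v\mid Y)\qquad\text{for all }X\subseteq Y\text{ and }v\notin Y.
\end{equation}
Equivalently, the submodularity ratio $\alpha_f$ of~\cite{ZV,RNNF} is at least $\alpha$. This property is preserved by nonnegative linear combinations.

In a \emph{coverage function}, each element covers a set of points with nonnegative weights, and $f(X)$ is the weight covered by $X$. Coverage functions are monotone and $1$-submodular.

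Each element has a cost $c(v)>0$. We put $c(X)=\sum_{v\in X}c(v)$ and $\OPT(B)=\max\{f(X): c(X)\le B\}$.

\begin{definition}[The Dynamic Problem]
Budgets $B_0,B_1,\dots$ are revealed one at a time. After seeing $B_t$, the algorithm reports a set of cost at most $B_t$, whose value is compared with $\OPT(B_t)$. The \emph{peak} at time $t$ is $\max_{s\le t}B_s$.
\end{definition}

Except in Section~\ref{sec:linear}, all costs are $1$ and the budgets are integers between $1$ and $n$.

\begin{definition}[Fluctuations]
A \emph{fluctuation} of length $T$ in $[L,L+w]$ is a sequence $B_0,\dots,B_T$ in this range with $B_0=L$ and $|B_t-B_{t-1}|=1$. A \emph{swing} is a time interval in which the budget takes at least four values. The fluctuation has made $N$ swings by time $t$ if $[0,t]$ contains $N$ swings that overlap at most in their endpoints.
\end{definition}

\section{Theoretical Analysis}\label{sec:theory}

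We first bound the quality of AdGGA from below for arbitrary budget sequences. We then show that fluctuations bring it down to this bound.

\subsection{Algorithm}

AdGGA~\cite{RNNF} keeps a \emph{working set} $X$. Initially $X=\emptyset$, and $B_0$ is treated as an increase from $0$. Thus the first solution is that of the generalized greedy algorithm.
\begin{itemize}
\item After a decrease, it repeatedly deletes an element $v\in X$ of minimum density $f(v\mid X-v)/c(v)$ until $X$ is feasible.
\item After an increase, it examines all elements outside $X$, always choosing an unexamined element $v$ of maximum density $f(v\mid X)/c(v)$. This element is inserted if it fits and rejected otherwise.
\end{itemize}
It then reports the better of $X$ and the best feasible single element. The next change is applied to $X$. All our results hold for every way of breaking ties.

With unit costs, an increase by $d$ causes $d$ insertions of maximum gain, and a decrease by $d$ causes $d$ deletions of minimum loss. A large change therefore acts like a sequence of unit changes.

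We use two consequences of~\eqref{eq:alpha}. First, if $v$ has maximum gain $g=f(v\mid X)$, then adding the elements of an optimal solution to $X$ one at a time shows that
\begin{equation}\label{eq:insert}
\OPT(k)\le f(X)+g+(k-1)g/\alpha=f(X+v)+(k-1)g/\alpha
\end{equation}
for every $k\ge1$. For $X=\emptyset$, this says that the best single element has ratio at least
\[
\sigma_k=\frac{\alpha}{\alpha+k-1}.
\]
Second, if $f(v\mid Y-v)\ge g$ for all $v\in Y$, then
\begin{equation}\label{eq:delete}
f(S)\ge\alpha g|S|\qquad\text{for all }S\subseteq Y.
\end{equation}

\subsection{Approximation Guarantees}

The following bound depends on the history only through its peak.

\begin{theorem}\label{thm:lower}
Let $f$ be $\alpha$-submodular. After any sequence of changes with current budget $k$ and peak $K$, the working set $Z$ of AdGGA satisfies $f(Z)\ge\rho(k,K)\cdot\OPT(k)$.
\end{theorem}

\begin{proof}
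Let $\lambda=f(Z)/(\alpha k)$. Call an insertion \emph{weak} if it gains at most $\lambda$, and a deletion \emph{heavy} if it loses more than $\lambda$. We claim that there is a weak insertion, and that no heavy deletion follows the last one.

Suppose not. Then there is a moment, either the start or immediately before a heavy deletion, with two properties. The working set $Y$ at this moment satisfies $f(v\mid Y-v)>\lambda$ for all $v\in Y$, and all later insertions gain more than $\lambda$. List $Z$ as $z_1,\dots,z_k$ in the order of last insertion. If $z_i$ was last inserted before this moment, then $z_1,\dots,z_i\in Y$. Otherwise, $z_i$ was inserted with gain more than $\lambda$ into a set containing $z_1,\dots,z_{i-1}$. In both cases, \eqref{eq:alpha} gives $f(z_i\mid\{z_1,\dots,z_{i-1}\})>\alpha\lambda$. Summing yields $f(Z)>\alpha k\lambda$, a contradiction.

Let $X$ be the working set just after the last weak insertion. By~\eqref{eq:insert}, $\OPT(k)\le f(X)+(k-1)\lambda/\alpha$. From then on, no step decreases the value of the working set minus $\lambda$ times its size. Hence
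\[
f(X)\le f(Z)+(|X|-k)\lambda\le f(Z)+(K-k)\lambda .
\]
Together these give $\OPT(k)\le(\alpha k+(k-1)/\alpha+K-k)\lambda=f(Z)/\rho(k,K)$.
\end{proof}

For $\alpha=1$, the reported solution has ratio at least $\max\{k/(k+n-1),1/k\}\ge1/\sqrt{2n}$. So the $O(1/\sqrt n)$ example of~\cite{RNNF} is the worst possible under a cardinality constraint, up to a constant factor.

In a very narrow range, AdGGA does better than Theorem~\ref{thm:lower} predicts.

\begin{theorem}\label{thm:three}
Let $f$ be $\alpha$-submodular and let all budgets lie in $\{m-1,m,m+1\}$. At budget $k$, the working set of AdGGA has value at least $\frac{\alpha k}{\alpha k+1}(1-e^{-\alpha})\OPT(k)$.
\end{theorem}

\begin{proof}
Between consecutive visits to size $m$, the algorithm makes one insertion and one deletion. The second of these steps could undo the first, so the value at size $m$ never decreases.

By~\eqref{eq:insert}, each insertion satisfies $\OPT(k)-f(X+v)\le(1-\alpha/k)(\OPT(k)-f(X))$. Thus the first working set of size $m$, and hence every later one, has value at least $(1-(1-\alpha/k)^m)\OPT(k)$. This gives the ratio $1-e^{-\alpha}$ for $k=m$ and, after one more insertion, for $k=m+1$.

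For $k=m-1$, the working set $Z$ is either the initial greedy set, which has ratio $1-e^{-\alpha}$, or results from one deletion at size $m$. By~\eqref{eq:delete}, this deletion loses at most $f(Z)/(\alpha k)$.
\end{proof}

\subsection{Worst-Case Instances}\label{sec:instances}

Fix integers $3\le w<k<L$ and $T\ge1$, and let $V=\{1,\dots,n\}$ with $n=2L+2T$. A \emph{window} is a subset of $V$ of the form
\[
W(a,\ell)=\{a+1,\dots,a+L+\ell\},\qquad 0\le\ell\le w.
\]
Its \emph{offset} is $a$ and its \emph{phase} is
\[
P(W(a,\ell))=(2\ell-a)\bmod 4\in\{0,1,2,3\}.
\]
Let $W_0=W(0,0)$. A \emph{swap} of a set $W$ is a set $W-u+v$ with $u\in W$ and $v\notin W$. If a swap of a window is again a window, then their offsets differ by one, so their phases differ.

The objective function has two parts. The first keeps the working set a window and makes it move to the right. The second carries almost all of the value and slowly decreases as the window moves. We begin with the first part.

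\begin{lemma}\label{lem:ratchet}
There are a number $D=O(w^2)$, independent of $n$, and a coverage function $h$ with $O(n^2)$ points such that the following hold.
\begin{enumerate}
\item[(a)] We have $h(S)=(D+1)|S|$ for $S\subseteq W_0$, and $h(\{v\})=D$ for $v\notin W_0$.
\item[(b)] If $S$ is a swap of a window $W$, then $h(S)\le h(W)-2$, unless $S$ is a window of smaller phase.
\end{enumerate}
\end{lemma}

\begin{proof}
We define two penalties on pairs of elements and then realize them by a coverage function.

\emph{A penalty for leaving the windows.} Let $M=L+w+2\le2L$ and $\eta=(w+2)/L\le1$. A pair at distance $d$ has the penalty
\[
\kappa(d)=\begin{cases}0,&d<L,\\ 1,&L\le d<M,\\ \eta,&d\ge M.\end{cases}
\]
Let $\kappa(S)$ be the sum over all pairs in $S$, and let $\deg_S(v)=\sum_{s\in S}\kappa(|s-v|)$. We claim that if $W=W(a,\ell)$ and the swap $S=W-u+v$ is not a window, then
\begin{equation}\label{eq:kappa}
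\kappa(S)\ge\kappa(W)+1 .
\end{equation}
In an interval with $L+j$ elements, $0\le j\le w+1$, the $i$th element has degree $\max\{0,j+1-i\}+\max\{0,i-L\}$. At most one of the two terms is positive. Hence the degree is at most $j$, it equals $j$ at both ends, and for $j\ge1$ it is at most $j-1$ elsewhere.

Let $d$ be the distance from $v$ to $W$. If $d=1$, then $I=W+v$ is an interval, $v$ is an end of $I$, and $u$ is not. Thus $\kappa(S)-\kappa(W)=\deg_I(v)-\deg_I(u)\ge1$.

If $2\le d\le L$, the distances from $v$ to the elements of $W$ include $L,\dots,L+\ell+1$, so $\deg_W(v)\ge\ell+2$. If $d>L$, then $\deg_W(v)\ge L\eta\ge\ell+2$. In both cases,
\[
\kappa(S)-\kappa(W)=\deg_W(v)-\deg_W(u)-\kappa(|u-v|)\ge(\ell+2)-\ell-1=1 .
\]
This proves~\eqref{eq:kappa}.

\emph{A penalty for the phase.} Write $P[s,t]$ for the phase of $\{s,\dots,t\}$, with $P[s,t]=0$ if this interval has fewer than $L$ elements. If $\{s,\dots,t\}$ is a window, let
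\[
q(s,t)=P[s,t]-P[s+1,t]-P[s,t-1]+P[s+1,t-1],
\]
and let $q(s,t)=0$ for all other pairs $s<t$. Let $q(S)$ be the sum over all pairs in $S$. Telescoping gives $q(W)=P(W)$ for every window $W$. We have $|q(s,t)|\le6$, and each element lies in at most $2(w+1)$ pairs with $q\ne0$. So a swap changes $q$ by at most $24(w+1)$.

\emph{The coverage function.} Let $A=100w$. We construct $h$ such that
\begin{equation}\label{eq:h}
h(S)=D|S|-A\kappa(S)-3q(S)+|S\cap W_0|
\end{equation}
whenever $S\subseteq W+v$ for some window $W$ and some $v\in V$.

For each pair $s<t$ with $t-s<M$, create a point of weight $A\kappa(t-s)+3q(s,t)$ that is covered by exactly $s$ and $t$. This weight is zero for $t-s<L-1$, equals $3P[s,t]\ge0$ for $t-s=L-1$, and is at least $A-18>0$ otherwise. Each element covers weight at most $D_1=2(w+3)(A+18)$. Give it a private point that raises this total to $D_1$, or to $D_1+1$ if it belongs to $W_0$.

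For the remaining pairs, take independent random bits $\xi_1,\dots,\xi_{n+M-1}$, each equal to $1$ with probability $1/M$. Let $E_t$ be the event that $\xi_t=1$ and $\xi_{t+1}=\dots=\xi_{t+M-1}=0$. It has probability $p=\frac1M(1-\frac1M)^{M-1}\ge1/(eM)$. Two events $E_s,E_t$ are disjoint if $0<|s-t|<M$ and independent if $|s-t|\ge M$. For $S\subseteq W+v$, no three of the events indexed by $S$ intersect, so
\[
\Pr\Big(\bigcup_{t\in S}E_t\Big)=p|S|-p^2\cdot\big|\{\{s,t\}\subseteq S:|s-t|\ge M\}\big|.
\]
The left side is a coverage function whose points are the outcomes. We add $A\eta/p^2$ times this function. Then~\eqref{eq:h} holds with $D=D_1+A\eta/p\le D_1+2eA(w+2)$.

The last formula uses only the probabilities of the events and of their pairwise intersections. By Carath\'eodory's theorem, these $n(n+1)/2$ numbers are attained by a distribution on at most $n(n+1)/2+1$ outcomes. So $O(n^2)$ points suffice.

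Both penalties vanish on all pairs in $W_0$, since $P(W_0)=0$. This gives (a). For (b), if $S$ is a window of larger phase, then $\kappa(S)=\kappa(W)$ and $h(S)-h(W)\le-3+1$. If $S$ is not a window, then~\eqref{eq:kappa} gives $h(S)-h(W)\le-A+72(w+1)+1\le-2$.
\end{proof}

We now define the second part. Put
\[
U=\alpha k+\frac{k-1}{\alpha}+L-k,\qquad \Delta=\frac{U}{\alpha+k-1}.
\]
Then $\alpha k/U=\rho(k,L)$, and $\Delta\ge\sigma_kU\ge1$ because $L>k$. Let $x(0)=0$ and
\begin{align*}
x(i)&=\frac{\alpha+i-1}{\alpha+k-1} &&(1\le i\le k),\\
y(j)&=\alpha\min\{j,k\}+\max\{0,j-k\} &&(0\le j\le L+k-1).
\end{align*}
Note that $x(i)\le1$ and $y(j)\le U$.

Given a threshold $\tau$, call an element $v$ \emph{old} if $v\le\tau$ and \emph{new} otherwise. For $S\subseteq V$, let $i$ be the number of distinct residues modulo $k$ among its old elements, and let $j$ be the number of distinct residues modulo $L+k-1$ among its new elements. The \emph{layer} with threshold $\tau$ is the function
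\[
F_\tau(S)=U-\big(1-x(i)\big)\big(U-y(j)\big).
\]
For $\alpha=1$, this is a coverage function on a grid with $k$ rows, $L+k-1$ columns and cells of weight $1/k$. Old elements cover rows and new elements cover columns. For an integer $G\ge1$, let
\[
F=F_{2L}+F_{4L}+\dots+F_{2GL}.
\]
Then $F(\emptyset)=0$, the maximum of $F$ is $F(\{1,\dots,k\})=GU$, and $F(\{v\})\le G\sigma_kU$ for all $v$.

\begin{lemma}\label{lem:layers}
The function $F$ is monotone and $\alpha$-submodular, and it has the following properties.
\begin{enumerate}
\item[(a)] If $X\subsetneq W_0$, some element of $W_0\setminus X$ maximizes $F(\,\cdot\mid X)$.
\item[(b)] If $S$ is a swap of a window $W$, then $F(S)\le F(W)+\Delta$.
\item[(c)] If $S$ is contained in a window of offset at least $2GL$, then $F(S)=G\,y(|S|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In one layer, an element gains $0$ if its residue is already present among the elements of its kind. Otherwise it gains $(U-y(j))(x(i+1)-x(i))$ if it is old, and $(1-x(i))(y(j+1)-y(j))$ if it is new. In each product, the first factor is nonnegative and does not increase as the set grows. Any two values of the second factor have ratio at least $\alpha$. This proves monotonicity and~\eqref{eq:alpha}. It also shows that all gains in a layer are at most $\Delta$.

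(a) The elements of $W_0$ are old in all layers. If $X$ has all residues modulo $k$, every gain is $0$. Otherwise, choose $u\in W_0$ with a missing residue. In each layer it gains $U(x(i+1)-x(i))\ge\sigma_kU\ge1$. No old element gains more, and a new element gains at most $\alpha$.

(b) Let $S=W-u+v$ and $m=|W|$, so that $L\le m\le L+k-1$. If all of $W$ is old in a layer, then $F_\tau(W)=U\ge F_\tau(S)$. If all of $W$ is new, then $F_\tau(W)=y(m)$. In this case $F_\tau(S)\le y(m)$ is clear when $v$ is new. When $v$ is old, we use $m-1\ge L-1\ge k$ and $U-y(L-1)=1/\sigma_k$ to obtain
\[
F_\tau(S)=y(m-1)+\sigma_k\big(U-y(m-1)\big)\le y(m-1)+1=y(m).
\]
Since $m<2L$, there is at most one layer in which $W$ has both old and new elements. In that layer, $F_\tau(S)\le F_\tau(W+v)\le F_\tau(W)+\Delta$.

(c) The elements of $S$ are new in every layer and have distinct residues modulo $L+k-1$.
\end{proof}

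For $\varepsilon\in(0,1]$, our instance is
\[
f=F+\Delta h\qquad\text{with}\qquad G=\left\lceil\frac{(D+1)\Delta}{\alpha\varepsilon}\right\rceil .
\]
It is monotone and $\alpha$-submodular. For $\alpha=1$ it is a coverage function with $O(n^2+GkL)$ points.

We have $\OPT(k)\ge GU$ and $\Delta h(S)\le\Delta(D+1)|S|\le\varepsilon G\alpha|S|$. It follows that
\begin{equation}\label{eq:single}
f(\{v\})\le(1+\varepsilon)\,\sigma_k\,\OPT(k)\qquad\text{for all }v\in V.
\end{equation}
Call a window \emph{worn} if its offset is at least $2GL$. By Lemma~\ref{lem:layers}(c) and $y(j)\ge\alpha j$, every subset $S$ of a worn window satisfies
\begin{equation}\label{eq:worn}
f(S)\le(1+\varepsilon)\,\frac{y(|S|)}{U}\,\OPT(k).
\end{equation}
Finally, Lemmas~\ref{lem:ratchet}(b) and~\ref{lem:layers}(b) show that for every swap $S$ of a window $W$,
\begin{equation}\label{eq:swap}
f(S)<f(W)\quad\text{unless $S$ is a window of smaller phase.}
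\end{equation}

\begin{theorem}\label{thm:wear}
Run AdGGA on $f$ with any fluctuation of length at most $T$ in $[L,L+w]$. The working set for the initial budget is $W_0$, which is optimal for that budget. Once the fluctuation has made $N=4GL+w$ swings, the working set is a worn window for the rest of the fluctuation.
\end{theorem}

\begin{proof}
Let $X\subsetneq W_0$. By Lemma~\ref{lem:ratchet}(a), the elements of $W_0\setminus X$ gain $D+1$ in $h$, and all other elements gain at most $D$. By Lemma~\ref{lem:layers}(a), every element of maximum gain in $f$ therefore lies in $W_0$. So the first $L$ insertions produce $W_0$. This set maximizes both $F$ and $h$ among the sets of size at most $L$.

Now suppose that the working set is $W(a,\ell)$ and has phase $P$. The windows reachable by an insertion are $W(a,\ell+1)$ and $W(a-1,\ell+1)$, with phases $P+2$ and $P+3$ modulo $4$. The windows reachable by a deletion are $W(a+1,\ell-1)$ and $W(a,\ell-1)$, with phases $P+1$ and $P+2$ modulo $4$. In either case, all other possible results of the step are swaps of the candidate window with the smaller phase. By~\eqref{eq:swap}, AdGGA chooses that window.

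This gives the following transitions. The last column shows the change of the potential $\Pi=2a+\ell+[P=0]$, where brackets denote an indicator.
\begin{center}
\begin{tabular}{cllcc}
\toprule
phase & step & new window & new phase & change of $\Pi$\\
\midrule
0 & insertion & $W(a,\ell+1)$ & 2 & 0\\
0 & deletion & $W(a+1,\ell-1)$ & 1 & 0\\
1 & insertion & $W(a-1,\ell+1)$ & 0 & 0\\
1 & deletion & $W(a+1,\ell-1)$ & 2 & $+1$\\
2 & insertion & $W(a,\ell+1)$ & 0 & $+2$\\
2 & deletion & $W(a,\ell-1)$ & 0 & 0\\
\bottomrule
\end{tabular}
\end{center}
The initial phase is $0$, so phase $3$ never occurs. The listed windows always lie in $V$. Indeed, the offset is at most $T$, and it decreases only when leaving phase $1$, which is entered only by increasing it.

The potential starts at $1$ and never decreases. The four transitions that preserve $\Pi$ also preserve $\ell+[P=1]-[P=2]$. While $\Pi$ is constant, the budget $L+\ell$ can therefore take at most three values. Hence each swing increases $\Pi$ by at least $1$. After $N$ swings we have $2a+w+1\ge\Pi\ge N+1$, which implies $a\ge2GL$.
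\end{proof}

Let $R_\alpha(k,K)$ be the infimum of the ratio of the solution reported by AdGGA, over all $\alpha$-submodular functions and all budget sequences with current budget $k$ and peak $K$.

\begin{corollary}\label{cor:tight}
For $k\ge4$ and $K\ge k+4$,
\[
\max\{\rho(k,K),\sigma_k\}\le R_\alpha(k,K)\le\max\{\rho(k,K-3),\sigma_k\}.
\]
For the working set, the same bounds hold without $\sigma_k$. For $\alpha=1$, the upper bounds hold already for coverage functions.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower} and~\eqref{eq:insert}. For the upper bounds, take $w=3$, $L=K-3$ and $T=3N$, noting that $N$ does not depend on $T$. Move the budget $N$ times from one end of $[L,K]$ to the other, and then lower it to $k$. By Theorem~\ref{thm:wear}, the working set is now a $k$-element subset of a worn window. Apply~\eqref{eq:single} and~\eqref{eq:worn} with $y(k)/U=\rho(k,L)$, and let $\varepsilon$ tend to $0$.
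\end{proof}

The two bounds differ by a factor $1+O(1/K)$. If $k\to\infty$ and $K/k\to r$, both converge to
\[
\frac{\alpha^2}{1+\alpha^2+\alpha(r-1)},
\]
and $\rho(k,K)$ is always at least this expression at $r=K/k$. The expression is at least $\phi$ exactly when
\[
r\le r_\alpha=1+\frac{2}{1-e^{-\alpha}}-\alpha-\frac1\alpha .
\]
Thus $r_\alpha$ is the largest factor by which the budget may fall below its peak if AdGGA is to guarantee a $\phi$-approximation for all $k$. We have $r_1=(e+1)/(e-1)\approx2.16$. Moreover, $r_\alpha\ge2$ for all $\alpha$, because $2/(1-e^{-\alpha})\ge1+2/\alpha$.

Theorem~\ref{thm:wear} does not need an adversary to choose the budgets. Consider the \emph{random walk} in $[L,L+w]$ that starts at $L$ and proposes the changes $+1$ and $-1$ with equal probability, discarding those that leave the range.

\begin{corollary}\label{cor:random}
Fix $\alpha\in(0,1]$, $w\ge3$ and $\varepsilon\in(0,1]$. There is a constant $C$ such that, for all sufficiently large $L$ and all $T\ge CL$, some $\alpha$-submodular function on $O(T)$ elements has the following property under the random walk in $[L,L+w]$. The first solution of AdGGA is optimal, and with probability at least $1-e^{-L}$, all solutions reported between times $CL$ and $T$ have ratio at most
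\[
\frac{\alpha^2}{1+\alpha^2}+\varepsilon .
\]
For $\alpha=1$, the function is a coverage function with $O(T^2)$ points.
\end{corollary}

\begin{proof}
Use the instance above with $k=L-1$. Then $\Delta$ and $G$ are bounded by constants, so $4L\le N=O(L)$.

From any budget in the range, some sequence of at most four changes forms a swing. So each block of four time steps contains a swing with probability at least $1/16$, whatever happened before. The number of such blocks among the first $32N$ dominates a binomial variable with mean $2N$. By the Chernoff bound, it is at least $N$ with probability at least $1-e^{-N/4}\ge1-e^{-L}$.

In this event, the working set is worn from time $128N$ on. By~\eqref{eq:single} and~\eqref{eq:worn}, the ratio is then at most $(1+\varepsilon)\max\{y(L+w)/U,\sigma_k\}$. As $L\to\infty$, this tends to $(1+\varepsilon)\alpha^2/(1+\alpha^2)\le\alpha^2/(1+\alpha^2)+\varepsilon/2$.
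\end{proof}

The constant $\alpha^2/(1+\alpha^2)$ is best possible by Theorem~\ref{thm:lower}. The order of the number of changes is also best possible. By~\eqref{eq:delete}, a deletion loses at most a $1/(\alpha L)$ fraction of the value, so losing a constant fraction takes $\Omega(L)$ changes. In contrast, once Pareto optimization has found $(1-1/e)$-approximations of a submodular function for these budgets, it never loses them~\cite{FN,WN}.

\subsection{Adaptive Greedy with Local Search}

A natural attempt to protect the solution is to apply improving swaps after each change until none is left. This removes the dependence on the peak, but it allows even smaller fluctuations to wear the solution out. For $\alpha=1$, part (a) of the following theorem is the local search bound of~\cite{NWF}.

\begin{theorem}\label{thm:ls}
Consider AdGGA with local search after each change.
\begin{enumerate}
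\item[(a)] For every $\alpha$-submodular function, the working set at budget $k$ has ratio at least $\rho(k,k)$.
\item[(b)] On the instance $f$ of Section~\ref{sec:instances}, for every fluctuation of length $T$ in $[L,L+w]$, the working set is optimal at time $0$ and is a worn window at all times $t$ with $GL\le t\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $Z$ be the working set, and let $u\in Z$ have minimum loss $g$. By~\eqref{eq:delete}, $g\le f(Z)/(\alpha k)$. Since no swap improves $Z$, the element $u$ has maximum gain with respect to $Z-u$. Now~\eqref{eq:insert} gives $\OPT(k)\le f(Z)+(k-1)g/\alpha\le f(Z)/\rho(k,k)$.

(b) By~\eqref{eq:swap}, applied in both directions, the improving swaps of a window are exactly the swaps to windows of smaller phase. A window of phase $0$ has none. A window of phase $1$ or $2$ has only the shift to the right, which lowers the phase by one.

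The run starts at $W_0$, which has phase $0$. From phase $0$, an insertion keeps the offset and is followed by two shifts. A deletion increases the offset by one and is followed by one shift. Both cases end in phase $0$. So the offset at time $t$ is $2t$, and all these windows lie in $V$ because $n=2L+2T$.
\end{proof}

In particular, let the budget alternate between $L$ and $L+1$, and take $w=3$ and $k=L-1$ with $L$ large. Plain AdGGA then holds an optimal solution at every visit to $L$, by the first paragraph of the proof of Theorem~\ref{thm:three}. With local search, the ratio on the same instance is at most $\alpha^2/(1+\alpha^2)+\varepsilon$ after $O(L)$ changes.

\subsection{Linear Costs}\label{sec:linear}

We now allow arbitrary positive costs and real budgets, and let $c_{\max}=\max_v c(v)$. The knapsack example of~\cite{RNNF} shows that there is no constant guarantee if the increases may be smaller than $c_{\max}$. When they are large compared to $c_{\max}$, we recover the bound for cardinality constraints. Decreases are unrestricted.

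\begin{theorem}\label{thm:linear}
Let $f$ be $\alpha$-submodular and $\theta\in(0,1)$. Suppose that every increase, including the initial one, is at least $c_{\max}/\theta$. At budget $B$ with peak $K$, the working set $Z$ of AdGGA satisfies
\[
f(Z)\ge\left(\frac{\alpha B}{\alpha B+B/\alpha+K-B}-2\sqrt\theta\right)\OPT(B).
\]
\end{theorem}

\begin{proof}
Let $H=\alpha B+B/\alpha+K-B\ge B+K$, and put $\mu=\OPT(B)/H$ and $\lambda=(1-\sqrt\theta)\mu$. We have to show $f(Z)\ge\mu(\alpha B-2\sqrt\theta H)$. By induction, after each change the working set is $V$ or leaves less than $c_{\max}$ of the budget unused. Since $c_{\max}\le\theta K$, we may assume $c(Z)\ge B-\theta K$.

Within an increase, call the insertions before the first rejection \emph{regular}, and the remaining ones \emph{fillers}. A regular insertion has maximum density among all elements outside the working set. The increase starts with unused budget at least $c_{\max}/\theta$, and less than $c_{\max}$ is left at the first rejection. So fillers account for at most a $\theta$ fraction of the cost inserted in that increase.

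Mark a change if it contains a regular insertion of density at most $\mu$ or a deletion of density more than $\lambda$. Let $Y$ be the working set at the end of the last marked change, or the initial empty set if there is none. Let $J$ be the total cost inserted afterwards. These insertions gain at least $(1-\theta)\mu J=(1+\sqrt\theta)\lambda J$. The later deletions lose at most $\lambda(c(Y)+J-c(Z))$. Therefore
\begin{equation}\label{eq:balance}
f(Z)\ge f(Y)-\lambda\big(K-c(Z)\big)+\sqrt\theta\,\lambda J .
\end{equation}

Suppose first that the last marked change is an increase. Then for some $X\subseteq Y$, all elements outside $X$ have density at most $\mu$ with respect to $X$. By~\eqref{eq:alpha}, $\OPT(B)\le f(Y)+\mu B/\alpha$. Now~\eqref{eq:balance} gives
\[
f(Z)\ge\mu H-\mu B/\alpha-\mu(K-B+\theta K)=\mu(\alpha B-\theta K),
\]
which suffices.

Otherwise, $Y$ is contained in a set $X$ with $f(v\mid X-v)>\lambda c(v)$ for all $v\in X$. We claim that $f(Z)\ge\alpha\lambda(c(Z)-\sqrt\theta K)$. If $\sqrt\theta J\ge K$, this follows from~\eqref{eq:balance}. If not, the fillers inserted after $Y$ have total cost at most $\theta J\le\sqrt\theta K$. List $Z$ in the order of last insertion, as in the proof of Theorem~\ref{thm:lower}. Each $z\in Z$ whose last insertion is not one of these fillers gains at least $\alpha\lambda c(z)$ with respect to its predecessors. This proves the claim. Hence
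\[
f(Z)\ge\alpha\lambda\big(B-2\sqrt\theta K\big)\ge\mu\big(\alpha B-\sqrt\theta(B+2K)\big)\ge\mu\big(\alpha B-2\sqrt\theta H\big).\qedhere
\]
\end{proof}

The main term cannot be improved. To see this, use Theorem~\ref{thm:wear} with a fixed $w\ge1/\theta$ and large $k$, let the budget jump between $L$ and $L+w$, and finally lower it to $k$.

\section{Conclusions}\label{sec:conclusions}

We have determined the approximation ratio of the adaptive generalized greedy algorithm under a changing cardinality constraint, for every submodularity ratio and up to an additive $3$ in the peak budget. The algorithm maintains a $\phi$-approximation unless the budget falls below half of its peak. On the other hand, fluctuations among four values can reduce an optimal solution to the worst-case quality of a local optimum, and two values suffice if local search is added.

The loss is caused by deleting greedily. Deleting the most recently inserted element instead is never better in a single step. Yet it keeps the working set a greedy prefix, and so it preserves the ratio $1-e^{-\alpha}$ under a cardinality constraint for all budget sequences.

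Our results do not cover nonlinear costs such as routing costs. The exact ratio for linear costs also remains open when the increases are comparable to the largest item cost.

\end{document}
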